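\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\E{{\mathsf E}}
\def\P{{\mathsf P}}
\def\X{{\mathbf X}}
\def\Th{{\mathbf\Theta}}
\def\Ti{T_{inf}}

\begin{document}
\title{A Short Proof of Asymptotic Optimality\\ for Bandits with Side Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-armed bandit is considered in which an i.i.d.\ side observation is seen
before each pull. Wang, Kulkarni, and Poor showed that a single rule can keep
the expected inferior sampling time bounded when the better arm varies with the
observation, and attain the exact $\log t$ lower bound when it does not. A short,
self-contained proof is given under the same hypotheses. The rule has two lines,
and its analysis needs one supermartingale lemma. The argument also covers the
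original rule, and with randomization it removes the saddle point assumption.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} bandit problem of Robbins \cite{Rob} is the basic model of
the conflict between learning and control. Lai and Robbins \cite{LR} measured
the cost of this conflict: a rule that does well in every configuration must pull
the inferior arm on the order of $\log t$ times, with a constant given by
Kullback--Leibler information.

Side observations, studied for one arm by Woodroofe \cite{Woo}, can lower this
cost. Wang, Kulkarni, and Poor \cite{WKP} treated two arms whose reward
distributions depend on an observed variable $X_t$. Their main result, the
\emph{mixed case} \cite[Theorems 7 and 8]{WKP}, is a lower bound together with
one rule that is optimal whether or not the better arm varies with $X_t$. That
rule has nine branches and three families of counters. Its analysis uses Sanov's
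theorem and nine lemmas, one of them taken from \cite{ATA}. The sequel
\cite{WKP2} gives a game-theoretic analysis for more general observation
processes.

Other work on structured bandits addresses the two regimes separately. The rules
of \cite{GL,CMP,HLS,DM} attain exact $\log t$ constants in their models, but
their guarantee on easy instances is $o(\log t)$ rather than $O(1)$. The rules of
\cite{LM,JZ}, for sub-Gaussian rewards, have bounded regret on easy instances but
do not give the exact constant on the others. The instances on which purely
greedy play succeeds are characterized in \cite{SXZ}.

The proof given here rests on the fact that a wrong estimate cannot last long if
its arm has a chance of being pulled. We therefore let the rule do one of two
things.
\begin{enumerate}
\item {\bf Commit:} If a likelihood ratio test says that one arm is best for
every $x$, pull it. The test compares the \emph{estimate} for this arm with
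\emph{all plausible} parameters for the other. Only the arm being pulled needs a
correct estimate.
\item {\bf Follow a table:} Otherwise, choose the arm from a table indexed by
$X_t$. Every table contains both arms, so both estimates correct themselves.
\end{enumerate}
No initialization, forced sampling schedule, or counter is needed, and no wrong
configuration requires separate treatment.

The ingredients have earlier sources. Choosing the most informative experiment
for the maximum likelihood estimate until a likelihood ratio test is passed is
Chernoff's procedure \cite{Che}. Exploiting when a confidence set is unanimous
appears in \cite{JZ}. The most informative side observation and the threshold
$t\log^2t$ are taken from \cite{WKP}. Our lemma is a Chernoff-type bound with a
small exponent, a device also used in \cite{DM}, and our lower bound is a
compressed form of the change of measure in \cite{LR,WKP}. The contribution is
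the arrangement above and the short analysis that it permits.

Section~\ref{sec:form} fixes the model, and Section~\ref{sec:mixed} states the
two main theorems. Their complete proofs are Appendices~\ref{app:lower}
and~\ref{app:upper}. Section~\ref{sec:more} contains two supplements, on which
the main proofs do not depend.

\section{General Formulation}\label{sec:form}
The side observations $X_t$ are i.i.d.\ with a law $G$ on $\X$ that does not
depend on the unknown configuration $C_0=(\theta_1,\theta_2)\in\Th^2$. At time
$t$ the player sees $X_t$ and, using the past, chooses an arm
$\phi_t\in\{1,2\}$. Given all of this, the reward $Y_t$ has law
$F_{\theta_{\phi_t}}(\cdot|X_t)$. The family $\{F_\theta\}$ is known and has
finite means. Table~\ref{tab:gloss} lists the notation. Whenever $i$ is an arm,
$j=3-i$ is the other one. Unless a subscript says otherwise, $\P$ and $\E$ refer
to $C_0$.

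\begin{table}[t]
\caption{Glossary}\label{tab:gloss}
\centering
\begin{tabular}{cp{6.1cm}}
\hline
Not'n & Description\\
\hline
$\mu_\theta(x)$ & Mean of $F_\theta(\cdot|x)$.\\
$I(\theta,\vartheta|x)$ & Kullback--Leibler information
 $\int\log\frac{dF_\theta(\cdot|x)}{dF_\vartheta(\cdot|x)}\,dF_\theta(\cdot|x)$.\\
$M_C(x)$ & Arm with the larger mean at $x$ under $C$.\\
$T_i(t)$ & Number of $\tau\le t$ with $\phi_\tau=i$.\\
$\Ti(t)$ & Number of $\tau\le t$ with $\phi_\tau\ne M_{C_0}(X_\tau)$.\\
$B(\vartheta)$ & $\{\theta\in\Th:\mu_\theta(x)>\mu_\vartheta(x)\text{ for some }x\}$.\\
$p$ & $\min_xG(x)$.\\
\hline
\end{tabular}
\end{table}

If one arm is at least as good as the other at every $x$, ties in $M_C$ are
awarded to it.\footnote{If tied pulls are never counted as inferior, any
tie-breaking may be used. The same proofs then give Theorem~\ref{thm:upper} as
stated and Theorem~\ref{thm:lower} for $T_1(t)$.} If the two mean functions
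coincide, we set $M_C\equiv1$ and count no pull as inferior. There is nothing to
prove for such a $C_0$, so we exclude it. Then
\begin{equation}\label{eq:dom}
M_{C_0}\equiv i\quad\Longleftrightarrow\quad\theta_j\notin B(\theta_i).
\end{equation}

\begin{definition}[Uniformly Good Rules]
We call a rule uniformly good when $\E_C\Ti(t)=o(t^a)$ for every configuration
$C$ and every $a>0$.
\end{definition}

\section{Mixed Case}\label{sec:mixed}
\subsection{Formulation}
Following \cite{WKP}, call $C$ \emph{implicitly revealing} if $M_C$ takes both
values. In the mixed case some configurations are of this kind and others are
not. In particular $|\X|\ge2$, which we assume throughout. We use the two
regularity conditions of \cite{WKP}.
\begin{enumerate}
\item $\X$ is finite and $p>0$.
\item $0<I(\theta,\vartheta|x)<\infty$ for all $x$ and all $\theta\ne\vartheta$.
\end{enumerate}
By the second condition, the laws $F_\theta(\cdot|x)$ have positive densities
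$f_\theta(\cdot|x)$ with respect to any one of them. Put
\[
L^i_t(\theta)=\prod_{\tau\le t:\,\phi_\tau=i}f_\theta(Y_\tau|X_\tau),
\qquad R^i_t(\theta)=\frac{L^i_t(\theta)}{L^i_t(\theta_i)}.
\]
Under any rule, $R^i_t(\theta)$ is a $\P$-martingale with mean one.

\subsection{Lower Bound}
When $C_0$ is not implicitly revealing, we label the arms so that
$M_{C_0}\equiv2$. Then $\Ti(t)=T_1(t)$, and we define
\[
K_{C_0}=\inf_{\theta\in B(\theta_2)}\max_xI(\theta_1,\theta|x),
\]
with $\inf\emptyset=\infty$ and $1/\infty=0$.

\begin{theorem}[$\log t$ Lower Bound]\label{thm:lower}
Suppose that $C_0$ is not implicitly revealing and that the rule is uniformly
good. For every $k>K_{C_0}$,
\[
\lim_{t\to\infty}\P\left(\Ti(t)\ge\frac{\log t}{k}\right)=1.
\]
Consequently $\liminf_t\E\Ti(t)/\log t\ge1/K_{C_0}$.
\end{theorem}
Note: $\Th$ may be infinite here. The choice $k=K_{C_0}/(1-\epsilon)$ gives the
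form stated in \cite[Theorem 7]{WKP}. The proof is in Appendix~\ref{app:lower}.

\subsection{Scheme Achieving the Lower Bound}
Let $C=(\vartheta_1,\vartheta_2)$ have $M_C\equiv i$. Its most informative side
observation $x^*(C)$ is a fixed maximizer over $x$ of
\begin{equation}\label{eq:star}
\inf_{\theta\in B(\vartheta_i)}I(\vartheta_j,\theta|x).
\end{equation}
As in \cite{WKP}, two further conditions are imposed.
\begin{enumerate}\setcounter{enumi}{2}
\item $\Th$ is finite.
\item A saddle point exists: the maximum of (\ref{eq:star}) is $K_C$.
\end{enumerate}

Each configuration $C$ is given a \emph{table} $\pi_C:\X\to\{1,2\}$. If $C$ is
implicitly revealing, $\pi_C=M_C$. Otherwise $\pi_C$ is $M_C$ with its value at
$x^*(C)$ switched to the other arm. Since $|\X|\ge2$,
\begin{center}\emph{every table takes both values.}\end{center}
The scheme is Algorithm~\ref{alg}.

\begin{algorithm}[h]
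\caption{$\phi_t$, the decision at time $t$}\label{alg}
{\bf Variables:} Let $u_t=1+t\log^2t$. For each arm $i$, let $\hat\theta_i$
maximize $L^i_{t-1}$, and let
\[
S_i=\{\theta:L^i_{t-1}(\theta)\ge L^i_{t-1}(\hat\theta_i)/u_t\}.
\]
Put $\hat C=(\hat\theta_1,\hat\theta_2)$. Arm $i$ is \emph{safe} if
$S_j\cap B(\hat\theta_i)=\emptyset$. All ties are broken in a fixed order.
\begin{algorithmic}[1]
\STATE If some arm is safe, pull it.
\STATE Otherwise pull $\pi_{\hat C}(X_t)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Asymptotic Tightness]\label{thm:upper}
Under conditions 1)--4), Algorithm~\ref{alg} has $\lim_t\E\Ti(t)<\infty$ if $C_0$
is implicitly revealing. For every other $C_0$,
\[
\limsup_{t\to\infty}\frac{\E\Ti(t)}{\log t}\le\frac1{K_{C_0}}.
\]
\end{theorem}
The rule is therefore uniformly good and meets the bound of
Theorem~\ref{thm:lower}. The proof is in Appendix~\ref{app:upper}.

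Note: for continuous rewards, the lemma that \cite{WKP} takes from \cite{ATA} is
applied with a second moment condition on the log likelihood ratios. No such
condition is used here.

\section{Two Supplements}\label{sec:more}
\subsection{No Saddle Point}
For $M_{C_0}\equiv2$, define
\[
K^*_{C_0}=\max_w\inf_{\theta\in B(\theta_2)}\sum_xw(x)I(\theta_1,\theta|x),
\]
where $w$ ranges over the distributions on $\X$. This is a constant of the type
found in \cite{Che,GL}, and it equals $K_{C_0}$ under condition 4). Let $w_C$ be
a maximizer for the configuration $C$.

\begin{theorem}[Randomized Tables]\label{thm:mix}
Assume only conditions 1)--3). In Algorithm~\ref{alg}, replace $x^*(\hat C)$ by a
point $\xi_t$ drawn afresh, before $X_t$ is seen, with probabilities proportional
to $w_{\hat C}(x)/G(x)$. Then Theorems~\ref{thm:lower} and~\ref{thm:upper} hold
with $K^*_{C_0}$ in place of $K_{C_0}$.
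\end{theorem}
The proof is in Appendix~\ref{app:mix}.

\subsection{The Original Scheme}
Theorem 8 of \cite{WKP} is phrased in terms of a particular rule. The same
reasoning applies to that rule, so the literal statement is recovered as well.

\begin{theorem}[Original Scheme]\label{thm:orig}
Theorem~\ref{thm:upper} also holds for Algorithm 4 of \cite{WKP}.
\end{theorem}
The rule is recalled and analyzed in Appendix~\ref{app:orig}.

\section{Conclusion}
Both regimes of the mixed case follow from one estimate, Lemma~\ref{lem} below.
At threshold $1$, it shows that an arm which may be pulled is correctly
estimated, except at a set of times of finite expected size. At threshold
$1/u_t$, it gives the exact cost of certifying the better arm. An implicitly
revealing configuration never pays this cost, because its table is already
optimal.

\appendices
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
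\begin{proof}
Choose $\theta\in B(\theta_2)$ and $k'$ with $\max_xI(\theta_1,\theta|x)<k'<k$.
Fix $\alpha\in(k'/k,1)$ and a point $x_0$ with
$\mu_\theta(x_0)>\mu_{\theta_2}(x_0)$. Then $R_t:=R^1_t(\theta)$ is the density of
the first $t$ rounds under $C'=(\theta,\theta_2)$ with respect to $C_0$.

For each $x$, we may take the rewards of arm~1 at $x$ to be the successive terms
of an i.i.d.\ sequence. By the strong law, for every $n$ the first $n$ terms
contribute at most $k'n+W_x$ to $-\log R_t$, where $W_x$ is a.s.\ finite.
Summing over $x$ gives an a.s.\ finite $W$ with
\begin{equation}\label{eq:slln}
-\log R_t\le k'T_1(t)+W\quad\text{for all }t.
\end{equation}
Let $D_t$ be the event that $R_t\ge t^{-\alpha}$ and that arm~2 has been pulled
at $x_0$ at least $pt/2$ times by time $t$. By (\ref{eq:slln}) and the strong law
for $\{X_t\}$, almost surely for all large $t$ the inequality
$T_1(t)<(\log t)/k$ implies $D_t$. So it is enough to show that $\P(D_t)\to0$.

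Under $C'$, every pull of arm~2 at $x_0$ is inferior. By a change of measure and
Markov's inequality,
\begin{equation}\label{eq:com}
\P(D_t)\le t^\alpha\,\P_{C'}(D_t)\le t^\alpha\,\frac{2\,\E_{C'}\Ti(t)}{pt},
\end{equation}
which tends to zero because the rule is uniformly good. The bound on the
expectation follows from Markov's inequality on letting $k\downarrow K_{C_0}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We use Ville's maximal inequality \cite{Vil}: a nonnegative supermartingale with
constant initial value $Z_0$ satisfies $\P(\sup_tZ_t\ge z)\le Z_0/z$.

\begin{lemma}\label{lem}
Fix a rule, an arm $i$, a point $x$, a nonempty finite set $B\subset\Th$, and
$0<k<\min_{\theta\in B}I(\theta_i,\theta|x)$. For $u\ge1$, let $N$ count the
times $t$ at which
\[
\phi_t=i,\qquad X_t=x,\qquad\max_{\theta\in B}R^i_{t-1}(\theta)\ge1/u.
\]
Then $\E N\le(\log u)/k+c$, where $c<\infty$ does not depend on $u$.
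\end{lemma}

\begin{proof}
A pull of arm $i$ at $x$ multiplies $R^i(\theta)$ by
$r_\theta=f_\theta(Y|x)/f_{\theta_i}(Y|x)$, where $Y\sim F_{\theta_i}(\cdot|x)$.
As $s$ decreases from $1$ to $0$, $(r_\theta^s-1)/s$ decreases from $r_\theta-1$
to $\log r_\theta$. By monotone convergence, its mean tends to
$-I(\theta_i,\theta|x)<-k$. Hence we can fix $s\in(0,1)$ such that
\[
\E r_\theta^s\le1-sk\le e^{-sk}\quad\text{for all }\theta\in B.
\]
Let $N_t$ be the count up to time $t$, and put
\[
Z_t=e^{skN_t}\sum_{\theta\in B}R^i_t(\theta)^s.
\]
Whether $t$ is counted is known before $Y_t$ is drawn. At a counted time, the
preceding bound offsets the new factor $e^{sk}$. At any other time, each
$R^i(\theta)$ is multiplied by a factor of mean one, whose $s$th power has mean
at most one. Thus $Z_t$ is a supermartingale with $Z_0=|B|$.

If $N>n$, then just before the $(n+1)$st counted time $Z$ is at least
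$e^{skn}u^{-s}$. Ville's inequality gives
\[
\P(N>n)\le|B|\,u^se^{-skn}.
\]
Sum this over $n\ge(\log u)/k$, and bound each earlier probability by one. The
claim follows with $c=1+|B|/(1-e^{-sk})$.
\end{proof}

\begin{proof}[Analysis of the scheme]
Call a set of times \emph{negligible} if its expected size is finite. Call an arm
\emph{active} at time $t$ if the rule would pull it for some value of $X_t$.

\emph{Step 1: The times at which an active arm is misestimated are negligible.}
If $\hat\theta_i\ne\theta_i$ at time $t$, then $R^i_{t-1}(\hat\theta_i)\ge1$.
Apply Lemma~\ref{lem} with $B=\Th\setminus\{\theta_i\}$ and $u=1$, and sum over
$x$. This gives $\sum_t\P(\phi_t=i,\ \hat\theta_i\ne\theta_i)<\infty$. The
estimates and the set of active arms are determined before $X_t$ is drawn, so
\[
p\,\P(i\text{ active},\ \hat\theta_i\ne\theta_i)
\le\P(\phi_t=i,\ \hat\theta_i\ne\theta_i).
\]

\emph{Step 2: The times at which $\theta_i\notin S_i$ for some $i$ are
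negligible.} At such a time, $R^i_{t-1}(\theta)>u_t$ for some $\theta$. By
Markov's inequality this has probability at most $2|\Th|/u_t$, which is summable.

\emph{Step 3: The remaining times.} Let $\tau\le t$ belong to neither negligible
set.

Suppose that a safe arm $i$ is pulled at time $\tau$. It is active, so
$\hat\theta_i=\theta_i$. Since $\theta_j\in S_j$, safety gives
$\theta_j\notin B(\theta_i)$. By (\ref{eq:dom}), the pull is not inferior.

Suppose that no arm is safe. Every table takes both values, so both arms are
active. Hence $\hat C=C_0$ and $\phi_\tau=\pi_{C_0}(X_\tau)$. If $C_0$ is
implicitly revealing, this pull is not inferior either, and the first assertion
of the theorem is proved.

If $M_{C_0}\equiv2$, the pull is inferior only when $X_\tau=x^*(C_0)$ and
$\phi_\tau=1$. Since arm~2 is not safe, some $\theta\in B(\theta_2)$ lies in
$S_1$, and then
\[
R^1_{\tau-1}(\theta)\ge1/u_\tau\ge1/u_t.
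\]
If $B(\theta_2)$ is empty, this cannot happen. Otherwise apply Lemma~\ref{lem}
with $i=1$, $x=x^*(C_0)$, $B=B(\theta_2)$, and $u=u_t$. By condition 4), every
$k\in(0,K_{C_0})$ is allowed, so
\[
\E\Ti(t)\le\frac{\log u_t}{k}+O(1).
\]
Divide by $\log t$, let $t\to\infty$, and then let $k\uparrow K_{C_0}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:mix}}\label{app:mix}
Both supplements use the following remark.

Note: the proof of Lemma~\ref{lem} needs only three properties of the ratios
$R(\theta)$, which start at one.
\begin{itemize}
\item Time $t$ is counted only if $\max_{\theta\in B}R_{t-1}(\theta)\ge1/u$.
\item Given the first $t-1$ rounds and whether $t$ is counted, each factor
$R_t(\theta)/R_{t-1}(\theta)$ has mean one.
\item At counted times, this factor has a fixed conditional law, under which its
logarithm has mean less than $-k$.
\end{itemize}

\begin{proof}
For the lower bound, let $K^*_{C_0}<k'<k$ and $\alpha\in(k'/k,1)$. The minimax
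theorem for finite matrix games gives a distribution $q$ on $B(\theta_2)$ with
$\sum_\theta q(\theta)I(\theta_1,\theta|x)\le K^*_{C_0}$ for all $x$. The argument
for (\ref{eq:slln}) now gives
\[
-\sum_\theta q(\theta)\log R^1_t(\theta)\le k'T_1(t)+W.
\]
So almost surely for large $t$, the inequality $T_1(t)<(\log t)/k$ implies the
event $D_t$ belonging to some $\theta\in B(\theta_2)$. By (\ref{eq:com}), each of
these finitely many events has vanishing probability.

For the upper bound, every table still takes both values. If $\xi_t$ is regarded
as part of the past when defining active arms, Steps 1--3 are unchanged up to the
final count. It remains to count the times $\tau\le t$ at which no arm is safe,
$\hat C=C_0$, and $X_\tau=\xi_\tau$. Given the first $\tau-1$ rounds and that
$\tau$ is counted, $X_\tau$ has law $w_{C_0}$. For $\theta\in B(\theta_2)$, the
logarithm of the factor multiplying $R^1(\theta)$ then has mean
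$-\sum_xw_{C_0}(x)I(\theta_1,\theta|x)\le-K^*_{C_0}$. By the Note,
Lemma~\ref{lem} applies with $u=u_t$ and any $k\in(0,K^*_{C_0})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:orig}}\label{app:orig}
We first recall the rule. Let $\epsilon>0$ be less than half of every Prohorov
distance between $F_\theta(\cdot|x)$ and $F_\vartheta(\cdot|x)$ with
$\theta\ne\vartheta$. The estimate $\hat C=(\hat\theta_1,\hat\theta_2)$, if it
exists, is the configuration such that, for all $(i,x)$, the empirical law of the
past rewards of arm $i$ at $x$ is at distance less than $\epsilon$ from
$F_{\hat\theta_i}(\cdot|x)$. Put $v_t=(t-1)\log^2(t-1)$. At time $t$, the first
applicable branch is taken.
\begin{itemize}
\item {\sf Cond0:} If some pair $(i,x)$ has no sample, the parity of $t$ selects
the arm.
\item {\sf Cond1:} If $\hat C$ does not exist or $\hat\theta_1=\hat\theta_2$, the
arms alternate, separately for each value of $X_t$.
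\item {\sf Cond2:} If $B(\hat\theta_i)=\emptyset$ for some $i$, arm $i$ is pulled.
\item {\sf Cond2.5:} If $\hat C$ is implicitly revealing, arm $M_{\hat C}(X_t)$ is
pulled.
\item {\sf Cond3:} Here $M_{\hat C}\equiv i$ for some $i$. Let $\Lambda(\theta)$
be the likelihood ratio of $\hat\theta_j$ to $\theta$, computed from the past
rewards of arm $j$ at $x^*(\hat C)$. Visits are numbered separately for each
value of $\hat C$. An even-numbered visit is a \emph{trial} if $X_t=x^*(\hat C)$
and $\min_{\theta\in B(\hat\theta_i)}\Lambda(\theta)\le v_t$. Outside trials, arm
$i$ is pulled. Trials are numbered separately for each $\hat C$ and each
minimizing $\theta$. A trial pulls arm $j$ unless its number is a square $m^2$, in
which case the parity of $m$ selects the arm.
\end{itemize}

\begin{proof}
Call $(i,x)$ \emph{off} if its empirical law is at distance at least $\epsilon$
from $F_{\theta_i}(\cdot|x)$. We use two facts.

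(a) Suppose that membership of $t$ in a set of times is decided before $X_t$ is
drawn. If the part of the set with $X_t=x$ is negligible for one fixed $x$, then
so is the whole set, as in Step~1.

(b) The empirical law of $n$ i.i.d.\ real variables is at Prohorov distance at
least $\epsilon$ from their common law with probability exponentially small in
$n$. This follows from Sanov's theorem \cite[Section 6.2]{DZ}. Hence the pulls of
off pairs are negligible. If $\hat C$ exists and $\hat\theta_i\ne\theta_i$, then
every pair $(i,x)$ is off. So the pulls of a misestimated arm are negligible.

{\sf Cond0} has ended once each $x$ has occurred at an odd and at an even time,
so its visits are negligible. At a visit to {\sf Cond1}, some pair $(i,x)$ is
off, since $\theta_1\ne\theta_2$. At most two such visits with $X_t=x$ see the
same number of samples of $(i,x)$. By (b) and (a), this branch is negligible too.

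In {\sf Cond2}, a pull of a correctly estimated arm is not inferior, by
(\ref{eq:dom}). In {\sf Cond2.5} both arms are active, so the visits with
$\hat C\ne C_0$ are negligible, and the others are not inferior.

In {\sf Cond3}, fix the value of $\hat C$, with $M_{\hat C}\equiv i$. If
$\hat\theta_i\ne\theta_i$, every odd visit pulls a misestimated arm, so all the
visits are negligible.

Suppose next that $\hat\theta_i=\theta_i$ and $\hat\theta_j\ne\theta_j$. The pulls
of $j$ are negligible, and those of $i$ can be inferior only if
$\theta_j\in B(\theta_i)$. In that case we show that all the visits are
negligible. By (a), it suffices to consider the even visits with
$X_t=x^*(\hat C)$. The trials are negligible, because at least $(n-1)/2$ of the
first $n$ in each numbering pull $j$. At the other such visits
$\Lambda(\theta_j)>v_t$. As $\Lambda(\theta_j)$ has mean one, this has probability
at most $1/v_t$, which is summable.

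The last case, $\hat C=C_0$, arises only if $C_0$ is not implicitly revealing. An
inferior pull at a time $\tau\le t$ is then a pull of $j$ at $x^*(C_0)$ with
$1/\Lambda(\theta)\ge1/v_t$ for some $\theta\in B(\theta_i)$. By the Note in
Appendix~\ref{app:mix}, Lemma~\ref{lem} applies to the ratios
$1/\Lambda(\theta)$. It bounds the expected number of these pulls by
$(\log v_t)/k+O(1)$ for every $k\in(0,K_{C_0})$.
\end{proof}

\end{document}
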